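# A SHORT PROOF FOR SMOOTH BACKFITTING IN SINGULAR ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Park, Chen, Tao and Müller (2018) fit an additive model to the estimated singular components of paired random functions. Their main theorem asserts that the smooth backfitting estimator exists uniquely, that the backfitting iteration converges geometrically, and that the estimator is asymptotically normal. We give a short, self-contained proof under their conditions, with the implicit smoothness and normalization conventions spelled out. These conditions include a predictor density bounded above and below on a cube, bandwidths of order $n^{-1/5}$, and moments of order above ten. The proof rests on a count of observations in boxes, a coercive linear system, and a covariance identity. The printed limit law needs two corrections, as we show by examples. Its variance must be that of the regression error. Estimating the singular functions also adds a term, which vanishes when the remainder of the predictor process is independent of the scores and the response jointly.

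*Key words and phrases:* Additive model, coercivity, estimated predictors, functional data analysis, Gauss–Seidel iteration, smooth backfitting.

## 1. Introduction

In function to function regression one wants to predict a random curve $Y$ from a random curve $X$. Park, Chen, Tao and Müller (2018), hereafter PCTM, reduce both curves to their scores on the singular functions of the cross-covariance operator. They then regress each response score additively on the predictor scores by smooth backfitting. The predictor scores are dependent, they must be estimated, and only those falling in a fixed cube are used. Theorem 1 of PCTM gives existence, algorithmic convergence and the limit distribution in this setting.

The proof outlined in PCTM has two layers. The first is the theory of Mammen, Linton and Nielsen (1999) for observed predictors. That theory uses compactness to show that a sum of function spaces is closed, applies a theorem on alternating projections (see Bickel et al. (1993, Appendix A.4)), and expands the estimator in an operator series. The second layer adapts Han, Müller and Park (2018) to compare the quantities built from estimated scores with those built from true scores.

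Later work has extended this theory. Jeon and Park (2020) treat Hilbertian responses, and Jeon and Van Bever (2022) allow general imperfect variables, including singular components. The closest simplification we know is that of Hiabu, Mammen and Meyer (2022), for local linear fits with observed predictors. It retains the compactness and alternating projection arguments. Recent papers take solvability or the stochastic expansion from this line of work (Choi et al. (2026); Kim and Choi (2026)).

We replace both layers by three elementary steps.

1. The empirical measure of the estimated scores is compared directly with the true distribution, on boxes. One estimate covers sampling error, score error and truncation of the design. No estimator based on the true scores is introduced.
2. The backfitting equations and their constraints form one linear system, which is coercive because the design density is bounded below. This gives existence, geometric convergence and pointwise stability, without compactness or operator series.
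3. The bias that one component passes to another is an average of conditional covariances. These are of second order in the bandwidth even at the boundary, so no boundary expansion is needed.

Several ingredients are classical. The coercivity bound is a form of Lemma 1 of Stone (1985). Backfitting was analyzed as a Gauss–Seidel method by Buja, Hastie and Tibshirani (1989), and our contraction argument is the usual one for block descent (see Beck and Tetruashvili (2013)). Bounding kernel averages through distribution functions goes back to Nadaraya (1965), and in local form to Stute (1984). Subtracting a candidate expansion and inverting the backfitting operator is common in the literature above, and a smoothed population system like ours appears in Choi et al. (2026). Our contribution is the way these are combined, together with the covariance calculation and the treatment of scores that cross the boundary of the cube.

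The limit law cannot be proved exactly as printed. The variance in PCTM conditions the response on one predictor, whereas the correct one involves only the regression error. Moreover, if their independence assumption on the remainder process is read literally, score estimation can change the rate of convergence. We prove a limit law with an explicit term for this effect, so that no further independence assumption is needed. Under joint independence the term is zero. Related terms occur in regression with generated covariates (Mammen, Rothe and Schienle (2016)).

The model is described in Section 2 and the estimator in Section 3. Section 4 contains the theorem and two examples, and Section 5 a brief discussion. All proofs are in the Appendix.

## 2. Singular Components and Singular Additive Model

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of a pair $(X,Y)$ of square integrable random functions, with means $\mu_X,\mu_Y$, centered versions $X^c,Y^c$ and cross-covariance operator $\mathcal C$. The operators $\mathcal C\mathcal C^*$ and $\mathcal C^*\mathcal C$ have eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$ and $\psi_j$, respectively. For fixed $M$ and $j,k\le M$, put

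$$
\zeta_j=\langle X^c,\phi_j\rangle,\qquad \xi_k=\langle Y^c,\psi_k\rangle,\qquad \nu_X=X^c-\sum_{j=1}^M\zeta_j\phi_j .
$$

As in Section 3 of PCTM, $\nu_X$ is assumed to be independent of $Y$. We fix $k$ and drop it from the notation.

Let $I=[0,1]^M$. Write $p$ for the density of $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_M)$ and $p_j,p_{jl}$ for its marginals. Let $p_0=\Pr(\boldsymbol\zeta\in I)$, and let $q=p/p_0$ be the conditional density on $I$. Its marginals $q_j,q_{jl}$ are the $p_j^I,p_{jl}^I$ of PCTM. Integrals without limits are over $[0,1]$, except for moments of the kernel, which are over $[-1,1]$. The model is

$$
\xi=f_0+\sum_{j=1}^M f_j(\zeta_j)+\epsilon,\qquad E(\epsilon\mid\boldsymbol\zeta)=0\ \text{ on }\{\boldsymbol\zeta\in I\},\qquad \int f_jq_j=0. \tag{2.1}
$$

Only the values of $f_j$ on $[0,1]$ matter. We continue $f_j$ as a constant on either side of this interval, and define $\epsilon$ everywhere by (2.1).

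## 3. Estimation

Let $\hat\phi_j,\hat\psi_j$ be the singular functions of the sample cross-covariance operator $\hat{\mathcal C}$. Their signs are chosen so that $\langle\hat\phi_j,\phi_j\rangle\ge0$ and $\langle\hat\psi_j,\psi_j\rangle\ge0$. With sample means $\hat\mu_X,\hat\mu_Y$, the estimated scores are $\hat\zeta_{ij}=\langle X_i-\hat\mu_X,\hat\phi_j\rangle$ and $\hat\xi_i=\langle Y_i-\hat\mu_Y,\hat\psi_k\rangle$.

For a kernel $K$ and bandwidths $h_j$, let $K_{h_j}(x)=h_j^{-1}K(x/h_j)$ and

$$
K_j(u,z)=\frac{K_{h_j}(u-z)}{\int K_{h_j}(t-z)\,dt},\qquad u,z\in[0,1].
$$

Write $1_i=\mathbb I(\boldsymbol\zeta_i\in I)$ and $\hat1_i=\mathbb I(\hat{\boldsymbol\zeta}_i\in I)$. For a function $G$ of the arguments $(\mathbf Z,\epsilon,\hat\xi)$, set

$$
\hat PG=\frac1{np_0}\sum_{i=1}^n\hat1_i\,G(\hat{\boldsymbol\zeta}_i,\epsilon_i,\hat\xi_i).
$$

Define $\hat f_0=\hat P\hat\xi/\hat P1$ and

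$$
\hat q_j(u)=\hat PK_j(u,Z_j),\qquad \hat q_{jl}(u,v)=\hat P\{K_j(u,Z_j)K_l(v,Z_l)\},\qquad y_j(u)=\hat P\{(\hat\xi-\hat f_0)K_j(u,Z_j)\}.
$$

The smooth backfitting estimator is a tuple of integrable functions satisfying, for $1\le j\le M$ and $u\in[0,1]$,

$$
\hat q_j(u)\hat f_j(u)+\sum_{l\ne j}\int\hat q_{jl}(u,v)\hat f_l(v)\,dv=y_j(u), \tag{3.1}
$$

$$
\int\hat f_j\hat q_j=0. \tag{3.2}
$$

These are equations (4.8) and (4.9) of PCTM with denominators cleared. The unknown factor $1/p_0$ cancels. We call a tuple *centered* if it satisfies (3.2).

One cycle of their iteration (4.10) solves (3.1) for the $j$th component, for $j=1,\dots,M$ in turn, holding the other components at their latest values. We write $\hat f^{[r]}$ for the result of $r$ cycles from a centered start $\hat f^{[0]}$. Centering is needed because $(\hat f_1+1,\hat f_2-1,\hat f_3,\dots)$ is also a fixed point. An uncentered start changes the iterates only by additive constants.

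## 4. Theoretical Results

### 4.1. Properties of the estimated singular additive model

Let $\mu_2=\int x^2K(x)\,dx$ and $\omega_j(u)=E(\epsilon^2\mid\zeta_j=u,\boldsymbol\zeta\in I)$. With $c_j$ as in (A2) below, define

$$
\tau_j^2(u)=\frac{\omega_j(u)\int K^2}{c_j\,p_0\,q_j(u)},\qquad \beta_j(u)=\beta_j^*(u)+\tfrac12\mu_2c_j^2f_j''(u).
$$

Here $(\beta_j^*)$ is the unique solution of

$$
\begin{aligned}
q_j(u)\beta_j^*(u)+\sum_{l\ne j}\int q_{jl}(u,v)\beta_l^*(v)\,dv
&=\mu_2\Big\{c_j^2f_j'(u)q_j'(u)+\sum_{l\ne j}c_l^2\int f_l'(v)\,\partial_vq_{jl}(u,v)\,dv\Big\},\\
\int\beta_j^*q_j&=\mu_2c_j^2\int f_j'q_j' .
\end{aligned} \tag{4.1}
$$

The effect of estimating $\phi_j$ is described by

$$
R_{nj}(u)=\frac{\langle\hat\phi_j-\phi_j,\,D_{nj}(u)\rangle}{q_j(u)},\qquad
D_{nj}(u)=-E\{\epsilon\,K_{h_j}'(u-\zeta_j)\,\nu_X\mid\boldsymbol\zeta\in I\}. \tag{4.2}
$$

The conditions are as follows.

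**(A1)** $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$.

**(A2)** $n^{1/5}h_j\to c_j\in(0,\infty)$.

**(A3)** On $I$, the density $p$ lies between two positive constants.

**(A4)** The $f_j$ are $C^2$ on $[0,1]$. The $q_j$ and $q_{jl}$ are $C^1$ on $[0,1]$ and $[0,1]^2$, and the $p_j$ and $p_{jl}$ are bounded on neighborhoods of these sets.

**(A5)** The $\omega_j$ are continuous on $[0,1]$.

**(A6)** $E\|X\|^{2\alpha}+E\|Y\|^{2\alpha}<\infty$ for some $\alpha>5$, and $\sigma_1^2>\cdots>\sigma_{M+1}^2$.

These follow from the conditions of PCTM under three conventions.

- Their baseline kernel is taken to be a probability density.
- Their continuous differentiability of $p_j$ and $p_{jl}$ is read as two-sided at the boundary. This gives the local boundedness in (A4).
- The partial derivatives of $p$, which appear in their bias formula, are taken to be continuous on $I$.

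Under the last convention, $q_j$ and $q_{jl}$ are $C^1$. Differentiation under the integral sign shows that the first right side in (4.1) is their $q_j\tilde\beta_{kj}$, so our bias equals theirs. Also,

$$
\operatorname{Var}(\xi\mid\zeta_j=u,\boldsymbol\zeta\in I)=\omega_j(u)+\operatorname{Var}\Big\{\sum_{l\ne j}f_l(\zeta_l)\,\Big|\,\zeta_j=u,\boldsymbol\zeta\in I\Big\}, \tag{4.3}
$$

and the last term is continuous. Hence (A5) is equivalent to their continuity condition on the left side.

**Theorem 1.** *Assume model* (2.1), *independence of $\nu_X$ and $Y$, and* (A1)–(A6).

(i) *With probability tending to one,* (3.1)–(3.2) *has exactly one solution.*

(ii) *There are constants $c>0$ and $0<\gamma<1$ such that, with probability tending to one, for all centered starts and all $r$ and $j$,*

$$
\int(\hat f_j^{[r]}-\hat f_j)^2q_j\le c\,\gamma^{2r}\Big\{1+\sum_{l=1}^M\int(\hat f_l^{[0]})^2q_l\Big\}.
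$$

(iii) *For fixed $\mathbf u\in(0,1)^M$, the variables*

$$
n^{2/5}\{\hat f_j(u_j)-f_j(u_j)-R_{nj}(u_j)\},\qquad 1\le j\le M,
$$

*converge jointly in distribution to independent $N(\beta_j(u_j),\tau_j^2(u_j))$ variables. If $E(\epsilon\nu_X\mid\boldsymbol\zeta)=0$ on $\{\boldsymbol\zeta\in I\}$, then $R_{nj}=0$.*

The last condition holds if $\nu_X$ is independent of the pair $(\boldsymbol\zeta,Y)$. It also holds if $E(\xi\mid X)=E(\xi\mid\boldsymbol\zeta)$. Either expresses the idea in PCTM that $\nu_X$ is noise unrelated to the regression. In these cases Theorem 1 is their theorem, except that $\omega_j$ replaces the left side of (4.3) in the variance.

### 4.2. Why the two corrections are needed

Both examples satisfy the printed assumptions of PCTM and the conventions above.

**Example 1 (the variance).** Let $M=2$ and $\nu_X=0$, and let $\zeta_1,\zeta_2$ be independent and uniform on $[-2,2]$. Put $Y=\xi_1\psi_1+\xi_2\psi_2$, where $\xi_1=2\zeta_1+\zeta_2^2-4/3$ and $\xi_2=\zeta_2$. The cross-covariance is diagonal, with singular values $8/3$ and $4/3$.

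For $k=1$ we have $\epsilon=0$ on $\{\boldsymbol\zeta\in I\}$. By Theorem 1, $n^{2/5}\{\hat f_1(u)-f_1(u)\}$ converges in probability to a constant. The printed variance is positive, since the left side of (4.3) equals $4/45$.

**Example 2 (the term $R_{nj}$).** Let $M=1$ and $K(0)>0$. Let $\zeta$ be uniform on $[-2,2]$, and let $\eta$ be an independent fair sign. For orthonormal $\phi,\phi_\perp$ and a unit function $\psi$, put

$$
X=\zeta\phi+\eta\phi_\perp,\qquad Y=\xi\psi,\qquad
\xi=\operatorname{sign}(\zeta)(|\zeta|-1)_+^3+\eta\operatorname{sign}(\zeta-\tfrac12)\,\mathbb I(0\le\zeta\le1).
$$

The law of $\xi$ given $\eta$ does not depend on $\eta$. Thus $\nu_X=\eta\phi_\perp$ is independent of $Y$, and $\sigma_1=E\zeta\xi>0$. On $[0,1]$ we have $f_1=0$ and $\omega_1=1$. Direct integration in (4.2) gives $D_{n1}(1/2)=-2K(0)h_1^{-1}\phi_\perp$.

The function $\hat\phi$ is proportional to $\hat a\phi+\hat b\phi_\perp$, where $\hat a$ and $\hat b$ are the sample covariances of $\xi$ with $\zeta$ and $\eta$. Hence $n^{1/2}\langle\hat\phi,\phi_\perp\rangle\to N(0,E\xi^2/\sigma_1^2)$ in distribution. By Theorem 1, $n^{3/10}\{\hat f_1(1/2)-f_1(1/2)\}$ has a nondegenerate normal limit. The printed rate $n^{-2/5}$ therefore fails.

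## 5. Discussion

The proof quotes no result on backfitting or kernel smoothing. Beyond elementary inequalities, it uses Weyl's eigenvalue inequality, Bernstein's inequality for binomial counts, invertibility of a coercive self-adjoint operator, and the Lindeberg–Feller theorem. Its brevity depends on the lower bound in (A3). PCTM assume this bound, but some of the general theory cited in Section 1 does not need it, and we make no claim about that setting or about local linear fits.

Our account of the original argument follows the outline in the published article, as we have not seen its online supplement. The examples concern the theorem as printed.

## Appendix: Proofs

Put $h=n^{-1/5}$ and $\delta=n^{-\kappa}$, where $2/5<\kappa<1/2-1/(2\alpha)$. Then $\delta\log n=o(h^2)$, and $n\delta^2$ is a positive power of $n$. The letter $C$ denotes nonrandom constants, and "w.h.p." means with probability tending to one. Throughout, $n$ is large and $l\neq j$ in bivariate expressions.

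### A.1. The estimated singular components

Let $\Delta_i=\max_j|\hat\zeta_{ij}-\zeta_{ij}|$ and $\chi_i=|\hat1_i-1_i|$.

**Lemma 1.** (a) *We have $\|\hat\phi_j-\phi_j\|=O_p(n^{-1/2})$. W.h.p., $\Delta_i\le\delta$ and $|\hat\xi_i-\xi_i|\le\delta$ for all $i$, and $|\epsilon_i|\Delta_i\le\delta$ for all $i$ with $1_i+\hat1_i>0$.*

(b) *For fixed $u\in(0,1)$,*

$$
\frac1n\sum_i|\epsilon_i|\chi_i=o_p(h^2),\qquad \frac1n\sum_i|\epsilon_i|\chi_i\,\mathbb I(|\zeta_{ij}-u|\le2h_j)=o_p(h^3).
$$

*Proof.* (a) We begin with the standard perturbation argument (Bosq (2000, Chapter 4)). Chebyshev's inequality in Hilbert–Schmidt norm gives $e_n:=\|\hat{\mathcal C}\hat{\mathcal C}^*-\mathcal C\mathcal C^*\|_{\rm op}=O_p(n^{-1/2})$. Weyl's inequality gives $|\hat\sigma_j^2-\sigma_j^2|\le e_n$, so $\|(\mathcal C\mathcal C^*-\sigma_j^2)\hat\phi_j\|\le2e_n$. Since $\sigma_j^2$ is simple and isolated, the part of $\hat\phi_j$ orthogonal to $\phi_j$ has norm at most $Ce_n$. By the sign convention, $\|\hat\phi_j-\phi_j\|\le Ce_n$. The same holds for $\hat\psi_k$.

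Next,

$$
\hat\zeta_{ij}-\zeta_{ij}=\langle X_i^c,\hat\phi_j-\phi_j\rangle-\langle\hat\mu_X-\mu_X,\hat\phi_j\rangle, \tag{A.1}
$$

so $\Delta_i\le O_p(n^{-1/2})(1+\|X_i^c\|)$ uniformly in $i$. The maximum of $n$ i.i.d. nonnegative variables with a finite moment of order $2\alpha$ is $O_p(n^{1/(2\alpha)})$. This gives the bound on $\Delta_i$, and likewise the bound on $\hat\xi_i-\xi_i$.

If $1_i+\hat1_i>0$ and $\Delta_i\le\delta$, then $\|X_i^c\|\le C+\|\nu_{X,i}\|$. Since $|\epsilon_i|\le C+|\xi_i|$,

$$
|\epsilon_i|\Delta_i\le O_p(n^{-1/2})(1+|\xi_i|)(1+\|\nu_{X,i}\|).
$$

By independence, the product of the last two factors also has a finite moment of order $2\alpha$. This gives the third bound.

(b) If $\chi_i=1$, then $|\zeta_{im}-e|\le\Delta_i$ for some coordinate $m$ and some $e\in\{0,1\}$. Also $\max_i|\epsilon_i|\le n$ w.h.p. By (a), w.h.p. for all $i$,

$$
|\epsilon_i|\chi_i\le\sum_{m,e}\theta(\zeta_{im}-e),\qquad \theta(t)=\min(n,\delta/|t|)\,\mathbb I(|t|\le\delta).
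$$

The integral of $\theta$ over $\mathbb R$ is $2\delta(1+\log n)$. By (A4), the right side has expectation $O(\delta\log n)$. After multiplication by $\mathbb I(|\zeta_{ij}-u|\le2h_j)$, the terms with $m=j$ vanish and the others have expectation $O(h\delta\log n)$. Markov's inequality completes the proof. ∎

### A.2. Averages over the estimated scores

Let $P$ denote expectation when $\mathbf Z$ has density $q$. For a Lipschitz function $a$ on $[0,1]$, put $V(a)=\sup|a|+\int|a'|$.

**Lemma 2.** *W.h.p., the following two bounds hold for all Lipschitz $a$ and $b$.*

(a) $|(\hat P-P)a(Z_j)|\le C\delta V(a)$.

(b) $|(\hat P-P)\{a(Z_j)b(Z_l)\}|\le C\delta h\,V(a)V(b)$, *if $a$ and $b$ vanish outside intervals of lengths $2h_j$ and $2h_l$.*

*In addition,*

(c) $\sup\big\{|\hat P\{\epsilon\,a(Z_j)\}|:\ |a|\le1,\ |a'|\le1\big\}=o_p(h^2)$.

*Proof.* Let $d\in\{1,h\}$. Consider all closed boxes $B\subset I$ if $d=1$, and those with two sides of length at most $2\max_jh_j$ if $d=h$. We claim that w.h.p.

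$$
|(\hat P-P)\mathbb I(\mathbf Z\in B)|\le C\delta d\quad\text{for all such }B. \tag{A.2}
$$

Move each face of $B$ outward, or inward, by between $\delta$ and $2\delta$ so that it lands on the grid $\delta\mathbb Z$. Call the resulting boxes $B^+$ and $B^-$; the latter may be empty. When $\Delta_i\le\delta$,

$$
\mathbb I(\boldsymbol\zeta_i\in B^-)\le\mathbb I(\hat{\boldsymbol\zeta}_i\in B)\le\mathbb I(\boldsymbol\zeta_i\in B^+).
$$

On $B^+\setminus B^-$, some coordinate is within $2\delta$ of an endpoint of its side. If $d=h$, another coordinate is confined to an interval of length $Ch$. So (A4) gives

$$
\Pr(\boldsymbol\zeta\in B^+\setminus B^-)\le C\delta d,\qquad \Pr(\boldsymbol\zeta\in B^+)\le Cd^2.
$$

Bernstein's inequality for a binomial$(n,\pi)$ count $N$ states that $\Pr(|N/n-\pi|>t)\le2\exp\{-nt^2/(2\pi+t)\}$. Apply it with $t=\delta d\le d^2$ to the number of true scores in $B^\pm$. The bound is $2\exp(-n\delta^2/C)$, and there are only $O(\delta^{-2M})$ grid boxes. A union bound proves (A.2).

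If $a$ vanishes outside $[t_0,t_1]\subset[0,1]$, then

$$
a(z)=a(t_0)\,\mathbb I(t_0\le z\le t_1)+\int_{t_0}^{t_1}a'(t)\,\mathbb I(t\le z\le t_1)\,dt. \tag{A.3}
$$

Thus $a$ is a signed mixture of indicators of subintervals, with total weight at most $V(a)$. Integrating (A.2) against these weights gives (a) and (b).

For (c), replace $\hat1_ia(\hat\zeta_{ij})$ by $1_ia(\zeta_{ij})$. By Lemma 1, the error is w.h.p. at most $C\delta+Cn^{-1}\sum_i|\epsilon_i|\chi_i=o_p(h^2)$, uniformly in $a$. By (A.3), the remaining average is bounded by $|F(0)|+\int|F|$, where

$$
F(t)=\frac1{np_0}\sum_i1_i\epsilon_i\,\mathbb I(\zeta_{ij}\ge t).
$$

The summands are i.i.d. with mean zero, so $E|F(t)|\le Cn^{-1/2}=o(h^2)$ for all $t$. ∎

We now apply this to the kernels. The denominator of $K_j$ lies in $[1/2,1]$, and its derivative is bounded by $C/h$. Hence $K_j(u,z)=0$ for $|u-z|>h_j$, and

$$
0\le K_j\le\frac Ch,\qquad|\partial_zK_j|\le\frac C{h^2},\qquad\int K_j(u,z)\,du=1,\qquad\frac12\le\int K_j(u,z)\,dz\le2.
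$$

For $u\in[2h_j,1-2h_j]$ we have $K_j(u,z)=K_{h_j}(u-z)$.

Given $\mathbf Z\sim q$, draw $U_1,\dots,U_M$ independently with densities $K_j(\cdot,Z_j)$. The density $\bar q$ of $\mathbf U$ lies between $2^{-M}\inf q$ and $2^M\sup q$ on $I$. Its marginals are $\bar q_j(u)=PK_j(u,Z_j)$ and $\bar q_{jl}(u,v)=P\{K_j(u,Z_j)K_l(v,Z_l)\}$. They converge boundedly to $q_j$ and $q_{jl}$ at interior points. Since $V\{K_j(u,\cdot)\}\le C/h$, Lemma 2 gives, w.h.p.,

$$
\sup|\hat q_j-\bar q_j|+\sup|\hat q_{jl}-\bar q_{jl}|\le C\delta/h=o(h). \tag{A.4}
$$

In particular, $\hat q_j$ is w.h.p. bounded above and below by positive constants.

By Lemma 1, $\hat\xi_i=f_0+\sum_mf_m(\hat\zeta_{im})+\epsilon_i+O_p(\delta)$ uniformly in $i$. By Lemma 2, $\hat P1-1$, $\hat Pf_m(Z_m)$ and $\hat P\epsilon$ are all $o_p(h^2)$. Therefore $\hat f_0=f_0+o_p(h^2)$ and, uniformly in $u$,

$$
y_j(u)=S_j(u)+\sum_{m=1}^M\hat P\{f_m(Z_m)K_j(u,Z_j)\}+o_p(h^2),\qquad S_j(u):=\hat P\{\epsilon K_j(u,Z_j)\}. \tag{A.5}
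$$

Lemma 2(c) also gives $\sup|S_j|=o_p(1)$. Hence $\sup|y_j|\le C$ w.h.p.

### A.3. Proof of Theorem 1(i) and (ii)

On $L^2[0,1]^M$, with $\|g\|^2=\sum_j\int g_j^2$, define the self-adjoint operator

$$
(\hat Ag)_j(u)=\hat q_j(u)\Big\{g_j(u)+\int g_j\hat q_j\Big\}+\sum_{l\ne j}\int\hat q_{jl}(u,v)g_l(v)\,dv.
$$

Define $A$ and $\bar A$ in the same way from $q$ and $\bar q$.

**Lemma 3.** *There are constants $0<\lambda\le\Lambda$ such that the following hold for $A$, and w.h.p. for $\hat A$.*

(a) *$\lambda\|g\|^2\le\langle g,\hat Ag\rangle\le\Lambda\|g\|^2$ for all $g$. In particular, $\hat A$ is invertible and $\|\hat A^{-1}\|\le1/\lambda$.*

(b) *If $\hat Ag=x$ pointwise, then $|g_j(u)|\le C\{|x_j(u)|+\|x\|\}$.*

(c) *If $\hat Ag=x$ and $\int x_j=0$ for all $j$, then $\int g_j\hat q_j=0$ for all $j$.*

*Proof.* (a) Let $0<k_0\le\bar q\le k_1$ on $I$, with $k_0,k_1$ free of $n$. Then

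$$
\langle g,\bar Ag\rangle=E\Big\{\sum_jg_j(U_j)\Big\}^2+\sum_j\{Eg_j(U_j)\}^2.
$$

Under Lebesgue measure on $I$ the coordinates are independent. Hence

$$
E\Big\{\sum_jg_j(U_j)\Big\}^2\ge k_0\sum_j\int\Big(g_j-\int g_j\Big)^2\ge\frac{k_0}{k_1}\sum_j\operatorname{Var}g_j(U_j).
$$

It follows that $\langle g,\bar Ag\rangle\ge(k_0^2/k_1)\|g\|^2$. The upper bound follows from the Cauchy–Schwarz inequality. The same argument applies to $A$. By (A.4), $\|\hat A-\bar A\|=o_p(1)$, which gives the claim for $\hat A$.

(b) The integrals in $(\hat Ag)_j(u)$ are bounded by $C\|g\|\le C\|x\|/\lambda$, and $\hat q_j$ is bounded below.

(c) Put $t_j=\int g_j\hat q_j$. Integrating the $j$th equation gives $(\hat P1)t_j+\sum_mt_m=0$. Summing over $j$ gives $\sum_mt_m=0$, and then each $t_j=0$. For $A$, replace $\hat P1$ by $1$. ∎

*Proof of* (i). Any integrable solution of (3.1) is bounded. Since $\int y_j=0$, Lemma 3(c) shows that (3.1)–(3.2) is equivalent to $\hat A\hat f=y$. By Lemma 3(a) this has a unique solution in $L^2$, and (3.1) determines its value at every point. Moreover, $\|\hat f\|\le\|y\|/\lambda\le C$ w.h.p. ∎

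*Proof of* (ii). Integrating (3.1) shows that each update preserves centering. After the $j$th update, the current tuple therefore satisfies the $j$th equation of $\hat Ag=y$.

Let $e^0,\dots,e^M$ be the successive differences from $\hat f$ during one cycle. Put

$$
Q(g)=\langle g,\hat Ag\rangle,\qquad \Sigma=\sum_j\|e^{j-1}-e^j\|^2.
$$

We have $(\hat Ae^j)_j=0$, and only the $j$th component of $e^{j-1}-e^j$ can be nonzero. Thus $Q(e^{j-1})=Q(e^j)+Q(e^{j-1}-e^j)$, and so

$$
Q(e^0)-Q(e^M)\ge\lambda\Sigma.
$$

Also $(\hat Ae^M)_j=\{\hat A(e^M-e^j)\}_j$ and $\|e^M-e^j\|^2\le\Sigma$. Hence

$$
Q(e^M)\le\lambda^{-1}\|\hat Ae^M\|^2\le\lambda^{-1}M\Lambda^2\Sigma.
$$

Together these give $Q(e^M)\le\gamma^2Q(e^0)$, with $\gamma^2=M\Lambda^2/(\lambda^2+M\Lambda^2)<1$. Consequently,

$$
\|\hat f^{[r]}-\hat f\|^2\le(\Lambda/\lambda)\gamma^{2r}\|\hat f^{[0]}-\hat f\|^2.
$$

The result follows from $\|\hat f\|\le C$ and (A3). ∎

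### A.4. Proof of Theorem 1(iii)

Put

$$
m_j(u)=E\{f_j(Z_j)\mid U_j=u\},\qquad s_j=S_j/\hat q_j.
$$

We show that $\hat f$ equals $m+s+h^2b$ to first order, for a deterministic $b$, by applying $\hat A$ to each term. Let

$$
t_{jl}(u,v)=\frac{q_{jl}(u,v)}{q_l(v)},\qquad w_u(z)=E\{K_j(u,Z_j)\mid Z_l=z\}=\int K_j(u,x)\,t_{jl}(x,z)\,dx,
$$

where the indices $j,l$ on $w_u$ are suppressed. Since $t_{jl}$ is $C^1$, both $w_u$ and $w_u'$ are bounded uniformly in $u$ and $n$. For fixed $u\in(0,1)$, $w_u'(z)\to\partial_zt_{jl}(u,z)$ uniformly in $z$.

**Step 1: the noise.** By the definition of $S_l$,

$$
(\hat As)_j(u)=S_j(u)+\hat q_j(u)\hat P\epsilon+\sum_{l\ne j}\hat P\{\epsilon\,a_{l,u}(Z_l)\},\qquad
a_{l,u}(z)=\int K_l(v,z)\frac{\hat q_{jl}(u,v)}{\hat q_l(v)}\,dv.
$$

We have $\bar q_{jl}(u,v)/\bar q_l(v)=E\{w_u(Z_l)\mid U_l=v\}$. So (A.4) shows that, w.h.p., $\hat q_{jl}(u,v)/\hat q_l(v)$ is within $Ch$ of $w_u(z)$ whenever $|v-z|\le h_l$. Since $\int\partial_zK_l(v,z)\,dv=0$,

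$$
|a_{l,u}'(z)|=\Big|\int\partial_zK_l(v,z)\Big\{\frac{\hat q_{jl}(u,v)}{\hat q_l(v)}-w_u(z)\Big\}dv\Big|\le C.
$$

Also $|a_{l,u}|\le C$. Lemma 2(c) now gives, uniformly in $u$,

$$
(\hat As)_j(u)=S_j(u)+o_p(h^2). \tag{A.6}
$$

**Step 2: the signal.** Let $G_j(v,z)=K_j(v,z)\{f_j(z)-m_j(v)\}$. The factor in braces is $O(h)$ on the support of the kernel, so $V\{G_j(v,\cdot)\}\le C$. By the definition of $m_j$, $PG_j(v,Z_j)=0$. Lemma 2(a) gives $\hat PG_j(v,Z_j)=O_p(\delta)$ uniformly in $v$, and hence

$$
\int m_j\hat q_j=\hat Pf_j(Z_j)-\int\hat PG_j(v,Z_j)\,dv=O_p(\delta).
$$

Subtract $(\hat Am)_j$ from (A.5) and use these two bounds. Uniformly in $u$,

$$
y_j(u)-(\hat Am)_j(u)=S_j(u)+\sum_{l\ne j}\int\hat P\{K_j(u,Z_j)G_l(v,Z_l)\}\,dv+o_p(h^2).
$$

By Lemma 2(b), replacing $\hat P$ by $P$ here costs $O_p(\delta)$. Therefore

$$
y_j(u)-(\hat Am)_j(u)=S_j(u)+\sum_{l\ne j}B_{jl}(u)+o_p(h^2), \tag{A.7}
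$$

where $B_{jl}(u)=E[K_j(u,Z_j)\{f_l(Z_l)-m_l(U_l)\}]$.

**Step 3: the bias.** Given $Z_l$, the variables $Z_j$ and $U_l$ are independent. So $K_j(u,Z_j)$ may be replaced by $w_u(Z_l)$ in $B_{jl}$. Conditioning on $U_l$ then gives

$$
B_{jl}(u)=\int\operatorname{Cov}\{w_u(Z_l),f_l(Z_l)\mid U_l=v\}\,\bar q_l(v)\,dv.
$$

Both functions have bounded derivatives and $|Z_l-U_l|\le h_l$. The covariance is thus at most $Ch^2$ in absolute value, for all $u,v\in[0,1]$.

For fixed interior $u$ and $v$, the conditional density of $(Z_l-v)/h_l$ tends to $K$ uniformly. By the mean value theorem, $h^{-2}$ times the covariance tends to $\mu_2c_l^2f_l'(v)\partial_vt_{jl}(u,v)$. Dominated convergence gives

$$
h^{-2}\sum_{l\ne j}B_{jl}(u)\longrightarrow\rho_j(u):=\mu_2\sum_{l\ne j}c_l^2\int f_l'(v)\,\partial_vt_{jl}(u,v)\,q_l(v)\,dv \tag{A.8}
$$

boundedly on $(0,1)$. Since $\int t_{jl}(u,v)\,du=1$ for all $v$, we have $\int\rho_j=0$.

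Let $b=A^{-1}\rho$. By Lemma 3, $b$ is bounded and $\int b_jq_j=0$. The substitution

$$
\beta_j^*=b_j+\mu_2c_j^2f_j'q_j'/q_j
$$

turns (4.1) into exactly the equations $Ab=\rho$ and $\int b_jq_j=0$. This also proves that (4.1) has a unique solution.

By (A.4), $\hat Ab-\bar Ab=o_p(1)$ uniformly. Also $\bar Ab\to Ab=\rho$ boundedly on $(0,1)$. Combining this with (A.6)–(A.8) and $\hat A\hat f=y$, we see that

$$
\hat A(\hat f-m-s-h^2b)
$$

is $o_p(h^2)$ both in norm and at each fixed interior point. By Lemma 3(b), $\hat f-m-s-h^2b$ is $o_p(h^2)$ at each such point.

For fixed $u\in(0,1)$, Taylor's formula gives

$$
m_j(u)=f_j(u)+\mu_2h_j^2\Big\{\tfrac12f_j''(u)+f_j'(u)\frac{q_j'(u)}{q_j(u)}\Big\}+o(h^2).
$$

We conclude that

$$
\hat f_j(u)=f_j(u)+h^2\beta_j(u)+S_j(u)/\hat q_j(u)+o_p(h^2). \tag{A.9}
$$

**Step 4: the univariate average.** Fix $u\in(0,1)$ and put $L(z)=K_{h_j}(u-z)$. Then $S_j(u)=(np_0)^{-1}\sum_i\hat1_i\epsilon_iL(\hat\zeta_{ij})$. By Lemma 1(b), replacing $\hat1_i$ by $1_i$ costs $o_p(h^2)$.

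Now expand $L(\hat\zeta_{ij})$ to first order about $\zeta_{ij}$. The function $L'$ has Lipschitz constant at most $Ch^{-3}$. By Lemma 1(a), the remainders contribute w.h.p. at most

$$
Ch^{-3}\delta^2\,n^{-1}\sum_i\mathbb I(|\zeta_{ij}-u|\le2h_j)=O_p(\delta^2/h^2)=o_p(h^2).
$$

By (A.1), the linear terms contribute $\langle T,\hat\phi_j-\phi_j\rangle-T_0\langle\hat\mu_X-\mu_X,\hat\phi_j\rangle$, where

$$
T=\frac1{np_0}\sum_i1_i\epsilon_iL'(\zeta_{ij})X_i^c,\qquad T_0=\frac1{np_0}\sum_i1_i\epsilon_iL'(\zeta_{ij}).
$$

By (2.1), $ET_0=0$ and $ET=D_{nj}(u)$, because $X^c-\nu_X$ is a function of $\boldsymbol\zeta$. Both $ET_0^2$ and $E\|T-ET\|^2$ are at most $Cn^{-1}h^{-4}=Ch$. The fluctuations therefore contribute $O_p(h^{1/2}n^{-1/2})=O_p(h^3)$, and

$$
S_j(u)=S_j^0(u)+q_j(u)R_{nj}(u)+o_p(h^2),\qquad S_j^0(u)=\frac1{np_0}\sum_i1_i\epsilon_iL(\zeta_{ij}). \tag{A.10}
$$

By (A5), $S_j^0(u)=O_p(h^2)$. By the Cauchy–Schwarz inequality, $\|D_{nj}(u)\|\le Ch^{-3/2}$, so $R_{nj}(u)=O_p(h)$. By (A.4), the symmetry of $K$ and the smoothness of $q_j$, we have $\hat q_j(u)=q_j(u)+o_p(h)$. Hence (A.9) and (A.10) give

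$$
n^{2/5}\{\hat f_j(u_j)-f_j(u_j)-R_{nj}(u_j)\}=\beta_j(u_j)+\sum_{i=1}^nW_{ij}+o_p(1),
$$

where

$$
W_{ij}=\frac{1_i\,\epsilon_i\,K_{h_j}(u_j-\zeta_{ij})}{n^{3/5}\,p_0\,q_j(u_j)}.
$$

The vectors $(W_{ij})_{j\le M}$ are i.i.d. with mean zero. By (A5), $nEW_{1j}^2\to\tau_j^2(u_j)$. For $l\ne j$, the product $W_{1j}W_{1l}$ vanishes outside an event of probability $O(h^2)$. Hölder's inequality and (A6) give

$$
n|EW_{1j}W_{1l}|\le Ch^{-1}(E\epsilon^6)^{1/3}h^{4/3}\to0,\qquad nE|W_{1j}|^3\le Ch\,E|\epsilon|^3\to0.
$$

The Lindeberg–Feller theorem yields the joint limit in (iii). The last assertion of the theorem follows by conditioning on $\boldsymbol\zeta$ in (4.2). ∎
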